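# Beyond the Rank Condition: Sharp Limits of Affine Concept Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

An affine edit can replace one concept by another in a generative model at no cost during inference. MidSteer gives the least disturbing edit that matches the cross-covariances of $l$ source concepts to those of $l$ targets. In dimension $d$ it requires $l\le d$. We determine how far any affine edit can go when $n=d^{\gamma+o(1)}$ random concepts, $\gamma>2$, are stored in superposition and every unrelated concept must still be read correctly. First, we prove that directed switching has a sharp threshold at
$$d^2=4\,l\log(n/d).$$
An explicit edit succeeds below this load, and every affine edit fails above it. Next, we find the sharp threshold for bidirectional swaps, which is lower by a factor between $2$ and $3/2+\sqrt2$. Finally, we show that the least disturbance needed to move $m$ concepts is asymptotically $m/(m+2d)$, and that MidSteer reaches the threshold at no steering strength.

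## 1 Introduction

Steering controls a generative model by editing its intermediate representations. Affine edits are attractive because they can be merged into existing weights. A policy that replaces many concepts then becomes a single matrix, which must carry out every replacement and leave all other concepts recognizable.

Belrose et al. (2023) derived LEACE, the least disturbing affine map that erases a concept. Gaintseva et al. (2026) extended it to switching. Their LEACE-Switch exchanges two concepts, and their MidSteer sends $l$ sources to $l$ targets. Both maps are optimal under a cross-covariance constraint. The experiments in that paper test something else: whether sources are read as targets while targets and unrelated concepts are read as before. Optimality under the constraint does not say how well an affine map can do on this test.

We answer that question for Gaussian concept vectors and a linear readout. The main difficulty comes from the unrelated concepts. They outnumber the parameters of the edit, so they must be preserved collectively, by a multiple of the identity. Each switch has to overpower this identity component, and in doing so adds interference to all other concepts.

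Our **contributions** are:

- A **sharp threshold for directed switching**. An explicit edit handles $(1-\varepsilon)d^2/(4\log(n/d))$ pairs, where covariance matching handles at most $d$. A lower bound over all affine maps shows that the constant is optimal.
- A **sharp threshold for bidirectional switching**, which gives the exact price of symmetry.
- The **least disturbance at every load** below these thresholds, and the factor by which MidSteer exceeds it.
- A proof that **tuning the steering strength does not close the gap**.

## 2 Related Work

**Affine erasure and steering.** LEACE, representation surgery (Singh et al., 2024) and MidSteer minimize disturbance under moment constraints. Later work studies finite-sample limits (Aimoldin et al., 2026) and nonlinear edits (Simai et al., 2026). We keep the edit affine and constrain the decisions of the readout.

**Linear associative memory.** Sums of outer products (Kohonen, 1972) store $d^2/\mathrm{polylog}(d)$ associations under argmax decoding (Nichani et al., 2025), so a nearly quadratic order is to be expected. The closest result to ours is by Barnfield et al. (2026). For $N$ keys and $N$ independent values they prove the threshold $d^2=2N\log N$, also predicted by Giorlandino et al. (2026). Lee et al. (2026) treat overloaded and rank-constrained memories. We borrow the overall plan of Barnfield et al.: outer products with a sparse repair on one side, and a dual certificate on the other. In switching, however, inputs and outputs share one dictionary, and far more than $d^2$ inputs must be mapped to themselves. This changes the threshold, the optimal outer products and the certificate.

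**In summary**, earlier capacity results concern a memory written from scratch. We know of no earlier sharp limit for an edit that must preserve all remaining concepts.

## 3 Preliminaries

### 3.1 Switching concepts in superposition

Fix $\gamma>2$ and let $d\to\infty$ with $n=d^{\gamma+o(1)}$. The concepts are independent vectors $u_1,\dots,u_n\sim\mathcal N(0,I_d/d)$. A representation $y$ is read as $\arg\max_j u_j^\top y$. Logarithms are natural, and w.h.p. means with probability tending to one.

Fix disjoint pairs $(s_r,t_r)$, $r=1,\dots,l$, independently of the vectors, with $1\le l\le n/4$. Concepts in no pair are **unrelated**. We consider two concept maps $\pi$.

**Directed switch.** Here $\pi(s_r)=t_r$, and all other concepts, including the targets, are fixed. This moves $m=l$ concepts.

**Bidirectional switch.** Here $\pi$ exchanges $s_r$ and $t_r$ and fixes the unrelated concepts. This moves $m=2l$ concepts.

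**Definition 3.1.** An edit $f(x)=Ax+b$ **realizes** $\pi$ if
$$u_{\pi(i)}^\top f(u_i)>u_j^\top f(u_i)\qquad\text{for all } i \text{ and all } j\ne\pi(i).$$
Its **disturbance** is $\mathcal D(f)=\frac1n\sum_i\|f(u_i)-u_i\|^2$. The edit may depend on all the vectors.

### 3.2 Covariance matching

Let $X$ be uniform on $\{u_i\}$, and let $Z_1,Z_2\in\{0,1\}^l$ indicate the sources and the targets. Write $\Sigma_k=\mathrm{Cov}(X,Z_k)$ and $W=\mathrm{Cov}(X)^{-1/2}$.

**Theorem 3.2 (MidSteer; Gaintseva et al., 2026).** If $\Sigma_1$ has rank $l$, then the minimum of $\mathcal D(f)$ subject to $\mathrm{Cov}(f(X),Z_1)=\Sigma_2$ is attained at $\beta=1$ by
$$A_\beta=I+\beta\,(\Sigma_2-\Sigma_1)(W\Sigma_1)^+W,\qquad b=(I-A_\beta)\,\mathbb EX.\tag{1}$$

The parameter $\beta$ is called the steering strength.

## 4 Theoretical Results

We begin with the number of pairs that one edit can switch. We then turn to disturbance and to the steering strength. Throughout, $\varepsilon\in(0,1)$ is fixed.

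### 4.1 Directed concept switching

**Theorem 4.1 (Directed capacity).** Let $\pi$ be a directed switch and put
$$l_*=\frac{d^2}{4\log(n/d)}.$$

1. If $l\le(1-\varepsilon)l_*$, then w.h.p. an explicit linear edit realizes $\pi$. For some $\sigma=\sigma(\gamma,\varepsilon)>0$, all its outputs are still read correctly w.h.p. when independent $\mathcal N(0,\sigma^2I/d)$ noise is added to the inputs.
2. If $l\ge(1+\varepsilon)l_*$, then w.h.p. no affine edit realizes $\pi$.

Appendices A.2 and A.3 prove the two parts. For $\gamma\ge4$ the edit is, up to scale,
$$A=(1-\delta)I+\frac13\sum_{r}\mathsf T\!\left(2u_{t_r}u_{s_r}^\top-u_{s_r}u_{t_r}^\top-u_{s_r}u_{s_r}^\top\right)+\Delta.$$
Here $\mathsf T$ takes the traceless part, $\delta$ is small, and $\Delta$ repairs a few exceptional concepts. Note the negative link from each target back to its source. It shrinks the symmetric part of the update, which is the only part that affects an unrelated concept's score for itself.

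### 4.2 Bidirectional concept switching

**Theorem 4.2 (Bidirectional capacity).** For a bidirectional switch, both parts of Theorem 4.1 hold with
$$l_*=\frac{d^2}{2\Psi\log d},\qquad \Psi=\begin{cases}6\gamma-8,&2<\gamma\le4,\\ \left(\sqrt\gamma+\sqrt{2\gamma-4}\right)^2,&\gamma\ge4.\end{cases}$$

This is proved together with Theorem 4.1, which corresponds to $\Psi=2\gamma-2$.

**Connection between the two thresholds.** Their ratio increases with $\gamma$, from $2$ as $\gamma\downarrow2$, through $8/3$ at $\gamma=4$, to $3/2+\sqrt2$ in the limit. A swap therefore uses strictly more capacity than two directed switches. For comparison, the LEACE-Switch constraint for the label $Z_1-Z_2$ forces $A=-I$ once $l\ge d$, and this matrix fails by Lemma A.2.

### 4.3 Minimal disturbance

**Theorem 4.3 (Least disturbance).** For either kind of switch, if $l\le(1-\varepsilon)l_*$, then w.h.p.
$$\inf\{\mathcal D(f): f\text{ realizes }\pi\}=(1+o(1))\,\frac{m}{m+2d}.$$
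For a directed switch with $l/d\to\lambda\in[0,1)$, the ratio of MidSteer's disturbance to this infimum converges in probability to $(4-\lambda^2)/(1-\lambda)$. For $l>d$, MidSteer's constraint almost surely has no affine solution.

See Appendix A.4 for the proof. The factor $4$ at $\lambda=0$ arises because a source needs to move only halfway to its target. The divergence at $\lambda=1$ is the cost of matching covariances exactly. The theorem also shows that switching $m\gg d$ concepts causes as much squared error as setting the representation to zero, even though every decision can remain correct.

### 4.4 Steering strength

Formula (1) remains defined for $l>d$, so one may try to use it with a tuned $\beta$.

**Theorem 4.4 (No strength attains capacity).** Let $\pi$ be a directed switch with
$$l\ge\frac{(1+\varepsilon)\,d^2}{2\left(\sqrt\gamma+\sqrt{\gamma-2}\right)^2\log d}.$$
Then w.h.p. no $\beta\in\mathbb R$ and $b\in\mathbb R^d$ make $A_\beta x+b$ realize $\pi$.

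Tuned MidSteer thus falls short of capacity by a factor of at least $1+\sqrt{\gamma(\gamma-2)}/(\gamma-1)$, which is about $1.87$ at $\gamma=3$. We do not claim that this factor is tight. Appendix A.5 gives the proof.

**On the assumption $\gamma>2$.** Adding unrelated concepts only adds constraints. Hence for $n\le d^{2-\varepsilon}$ the theorems imply that any prescribed list of disjoint pairs can be switched w.h.p.

**Scope of the results.** The statements are asymptotic and concern one layer, Gaussian concepts and an argmax readout. By a change of coordinates, the two thresholds also hold for anisotropic Gaussian concepts read with the centered, whitened inner product. We report no experiments on trained models.

## 5 Conclusion

The rank condition of MidSteer is a limit of covariance matching. Affine switching itself continues up to $d^2/(4\log(n/d))$ pairs and no further, while symmetric swaps stop at a smaller explicit load. Below these limits the least disturbance is asymptotically $m/(m+2d)$. Correlated dictionaries and edits spread over several layers remain open.

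## Impact Statement

This work is theoretical. It bounds the size of a replacement policy that one layer can carry. It also shows that an edit can redirect many concepts while passing every top-1 check on unrelated ones, which is relevant to auditing edited models.

## A Theorem proofs

### A.1 Notation and basic estimates

For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. Put $\operatorname{sym}M=(M+M^\top)/2$ and $\mathsf T(M)=M-(\operatorname{tr}M/d)I$. The symbol $\tilde O$ hides powers of $\log d$. An event is *overwhelmingly likely* if it fails with probability $O(d^{-K})$ for every $K$, so polynomially many such events can be intersected. In both cases we take $l_*=d^2/(2\Psi\log d)$, which changes the directed value by a factor $1+o(1)$.

We use Gaussian concentration for Lipschitz functions and two further standard facts (Boucheron et al., 2013; Davidson and Szarek, 2001).

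- **(G1)** For standard Gaussian $g$ and symmetric $S$, $\ \Pr(|g^\top Sg-\operatorname{tr}S|>2\|S\|\sqrt t+2\|S\|_{\rm op}t)\le2e^{-t}$.
- **(G2)** The singular values of an $N\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$.

Let $x_i=\sqrt d\,u_i$ and $\tilde x=(x,1)$. Then w.h.p.
$$u_i^\top u_j=\mathbf 1_{i=j}+\tilde O(d^{-1/2})\ \text{ for all }i,j,\qquad \Big\|\frac1n\sum_i\tilde x_i\tilde x_i^\top-I\Big\|_{\rm op}=o(1).\tag{2}$$

For a $2\times2$ matrix $H$, put $U_r=[u_{s_r},u_{t_r}]$ and $B(H)=\sum_r\mathsf T(U_rHU_r^\top)$. Note that $\operatorname{sym}B(H)=B(\operatorname{sym}H)$.

**Lemma A.1.** For fixed $H$, w.h.p. $\|B(H)\|^2=(\|H\|^2+o(1))\,l$ and $\|B(H)\|_{\rm op}=O(1+\sqrt{l/d})$.

*Proof.* The summands $V_r$ are independent and centered, and $\|V_r\|^2=\|H\|^2+o(1)$ by (2). For fixed $M$ we have $\mathbb E\langle M,V_r\rangle^2=O(\|M\|^2/d^2)$. So the terms $\langle V_r,V_{r'}\rangle$, $r<r'$, are centered and uncorrelated with variance $O(d^{-2})$, and their sum is $o(l)$ w.h.p.

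By (G2), the sum of the outer products of the stacked vectors $(u_{s_r},u_{t_r})$ is $(l/d)I_{2d}+O(1+\sqrt{l/d})$ in operator norm. The map $\mathsf T$ removes multiples of $I$ and at most doubles operator norms. ∎

A *block* is a pair or a single unrelated concept, and $[i]$ is the block of $i$. Let $H_{ji}$ be the corresponding entry of $H$ when $i,j$ lie in the same pair, and $0$ otherwise. For $B=B(H)$ define the *interference*
$$N_{ji}=u_j^\top Bu_i-H_{ji}.$$
If $R$ is a union of $O(1)$ blocks, let $B^R$ be $B$ without the pairs in $R$. It is traceless and independent of $(u_i)_{i\in R}$. Under (2), $\|B-B^R\|=O(1)$ and
$$N_{ji}=u_j^\top B^Ru_i+\tilde O(d^{-1/2})\quad(i,j\in R),\qquad u_j^\top(B-B^R)u_i=\tilde O(1/d)\quad(i,j\notin R).\tag{3}$$

### A.2 Proof of Thms. 4.1 and 4.2 (construction)

The argument has four steps:

1. Choose the matrix $H$.
2. Bound the tails of the interference.
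3. Show that polynomially fewer than $d^2$ inputs have a small margin.
4. Repair those inputs without affecting the others.

**Step 1.** Let $H=\begin{pmatrix}-c&a'\\ a&-c'\end{pmatrix}$, $\alpha=a+c$ and $h=\min(\gamma,4)$. In the directed case take
$$(a,a',c,c')=\sqrt{\tfrac{\gamma-1}{h(h-1)}}\,\left(h,\ 2-h,\ \sqrt{2h-4},\ 0\right).$$
In the bidirectional case take $\alpha=\sqrt\gamma+\sqrt{2\gamma-4}$, $a=a'=\max(\sqrt\gamma,\alpha/2)$ and $c=c'=\alpha-a$.

In both cases $\|H\|^2=\Psi$ and $a\ge\sqrt\gamma$. The number $v=2\|\operatorname{sym}H\|^2/\Psi$ equals $2/h$ and $2$, respectively. We claim that
$$y\ge\sqrt\gamma,\quad x+y\ge\alpha\quad\Longrightarrow\quad x^2/v+y^2\ge2\gamma-2.\tag{4}$$
In the directed case with $\gamma\ge4$, we have $\alpha^2=3(\gamma-1)$ and $v=1/2$. Cauchy–Schwarz then gives $x^2/v+y^2\ge\alpha^2/(1+v)=2\gamma-2$. In the other cases $\alpha=x_0+\sqrt\gamma$, where $x_0=\sqrt{v(\gamma-2)}$ satisfies $x_0/v\le\sqrt\gamma$. By convexity,
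$$\frac{x^2}v+y^2-(2\gamma-2)\ge\frac{2x_0}v(x-x_0)+2\sqrt\gamma\,(y-\sqrt\gamma)\ge\frac{2x_0}v(x+y-\alpha)\ge0.$$

**Step 2.** Let $\omega=1/(1-\varepsilon/2)>1$. Let $\mathcal E$ be the event that (2) holds and that Lemma A.1 holds for $H$ and $\operatorname{sym}H$. On $\mathcal E$, for large $d$,
$$\|B^R\|^2\le\frac{d^2}{2\omega\log d},\qquad 2\|\operatorname{sym}B^R\|^2\le\frac{v\,d^2}{2\omega\log d},\qquad\|B^R\|_{\rm op}\le\sqrt d.$$
Condition on a value of $B^R$ satisfying these bounds, and let $i\ne j$ lie in $R$. By (G1), $\Pr(|u_i^\top B^Ru_i|\ge x)\le d^{-\omega x^2/v+o(1)}$. Given $u_i$, the variable $u_j^\top B^Ru_i$ is centered Gaussian with variance $\|B^Ru_i\|^2/d$. By Lipschitz concentration, this variance is overwhelmingly likely to be at most $(1+o(1))/(2\omega\log d)$. With (3), for fixed $x,y\ge0$,
$$\Pr(\mathcal E,\ |N_{ii}|\ge x,\ |N_{ji}|\ge y)\le d^{-\omega(x^2/v+y^2)+o(1)}.\tag{5}$$

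Take a small $\delta=\delta(\gamma,\varepsilon)>0$ and put $\theta=(1-2\delta)\sqrt\gamma$, so that $\omega\theta^2>\gamma$. Then w.h.p.:

- **(a)** All $N_{ji}$ are $O(1)$.
- **(b)** For each $j$, only $O(1)$ indices $i\notin[j]$ have $N_{ji}>\theta$.

Claim (a) follows from (5) and a union bound. For (b), fix $j$ and distinct $i_1,\dots,i_q\notin[j]$, and let $R$ be the union of all their blocks. Given $B^R$ and $u_j$, the variables $u_j^\top B^Ru_{i_k}$ are independent Gaussians with the variance bound above. The union bound is $d^{\gamma+q(\gamma-\omega\theta^2)+o(1)}$, which vanishes for a large constant $q$.

**Step 3.** Put $M_i=\max(\theta,\max_{j\notin[i]}N_{ji})$ and
$$z_i=\begin{cases}M_i+|N_{ii}|-(1-2\delta)\alpha,&i\text{ unrelated},\\ M_i-\theta+\sum_{j\in[i]}|N_{ji}|-\delta,&i\text{ in a pair}.\end{cases}$$
The *margin* of $i$ is the score of $\pi(i)$ minus the largest other score. Under $A_0=(1-\delta)\alpha I+B$, the score of $j$ on input $i$ is $(1-\delta)\alpha\mathbf 1_{i=j}+H_{ji}+N_{ji}+o(1)$. We claim that
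$$\text{margin of }i\ \ge\ (\sqrt\gamma-1)\delta-z_i-o(1).\tag{6}$$
For unrelated $i$ the margin is at least $\delta\alpha-z_i-o(1)$. For $i$ in a pair, first replace the interference by $0$ inside the pair and by $\theta$ outside it.

- A moved concept gives score $a$ to $\pi(i)$, against $a-\delta\alpha$ and $\theta$.
- A fixed target gives score $(1-\delta)\alpha$ to itself, against $a'<0$ and $\theta$.

These margins are at least $\delta\sqrt\gamma$, and the true interference lowers them by at most $z_i+\delta$. This proves (6).

Let $\mathcal B=\{i:z_i>-\delta/2\}$. We show that w.h.p.
$$|\mathcal B|\le d^{2-2\rho}\quad\text{for some constant }\rho\in(0,1/4].\tag{7}$$
A paired $i\in\mathcal B$ has $M_i>\theta$, or $|N_{ji}|>\delta/4$ for some $j\in[i]$. By (5) and $\omega\theta^2>\gamma$, this has polynomially small probability on $\mathcal E$. There are fewer than $d^2$ paired concepts.

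An unrelated $i\in\mathcal B$ has $M_i+|N_{ii}|>\alpha':=(1-2\delta)\alpha-\delta/2$. Round $\min(|N_{ii}|,\alpha)$ down to a multiple $x$ of $\delta$, and put $y=\max(\theta,\alpha'-x-\delta)$. Then $|N_{ii}|\ge x$ and $M_i\ge y$, and $(x,y)$ ranges over a fixed finite set. For each of its values,
$$\Pr(\mathcal E,\ |N_{ii}|\ge x,\ M_i\ge y)\le d^{-\omega(x^2/v+y^2-\gamma)+o(1)}.$$
If $y>\theta$, this follows from (5) and a union bound over $j$. If $y=\theta$, it follows from the bound on $N_{ii}$ alone, because $\theta^2<\gamma$.

Now $y\ge\sqrt\gamma-O(\delta)$ and $x+y\ge\alpha-O(\delta)$, so (4) gives $x^2/v+y^2-\gamma\ge\gamma-2-O(\delta)$. The expected number of unrelated members of $\mathcal B$ on $\mathcal E$ is therefore at most $d^{\gamma-\omega(\gamma-2)+O(\delta)+o(1)}$. For small $\delta$ the exponent is below $2$. Markov's inequality gives (7).

**Step 4.** Define
$$r_k=\max(z_k,0),\qquad T_k=\mathsf T(u_{\pi(k)}u_k^\top),\qquad\Delta=\sum_kr_kT_k,\qquad A=A_0+\Delta.$$
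Fix $i,j$, possibly equal, and let $R=[i]\cup[j]$. For $k\notin R$, compute $z_k^R$ and $r_k^R$ in the instance with $R$ deleted. Put $\Delta^R=\sum_{k\notin R}r_k^RT_k$.

By (3), deletion changes each remaining interference by $\tilde O(1/d)$. It also removes some competitors, so $z_k^R\le z_k+\tilde O(1/d)$. Hence $r_k$ and $r_k^R$ vanish outside $\mathcal B$, and they are $O(1)$ by (a). Removing competitors affects $M_k$ only if $N_{j'k}>\theta$ for some $j'\in R$. By (b), this happens for $O(1)$ indices $k$. Thus
$$\sum_{k\notin R}|r_k-r_k^R|=\tilde O(d^{1-2\rho}),\qquad\|\Delta-\Delta^R\|=\tilde O(d^{1-2\rho}).$$

By (2), $u_j^\top T_ku_i$ is $\tilde O(1/d)$ for $k\notin R$, and is $\mathbf 1_{k=i,\,j=\pi(i)}+\tilde O(d^{-1/2})$ for $k\in R$. The matrix $\Delta^R$ is traceless and independent of $u_i,u_j$. By (G1), it is overwhelmingly likely that $u_j^\top\Delta^Ru_i=\tilde O(\|\Delta^R\|/d)$. So w.h.p., for all $i,j$,
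$$u_j^\top\Delta u_i=r_i\mathbf 1_{j=\pi(i)}+\tilde O\!\left(d^{-2\rho}+\|\Delta\|/d\right).\tag{8}$$
Since $\Delta$ is traceless, (7) and (8) give
$$\|\Delta\|^2=\sum_kr_k\,u_{\pi(k)}^\top\Delta u_k\le\tilde O(d^{2-2\rho})\,(1+\|\Delta\|/d).$$
Hence $\|\Delta\|=\tilde O(d^{1-\rho})$, and the error in (8) is $\tilde O(d^{-\rho})$. With (6), every margin of $A$ exceeds $\delta/3$.

It remains to treat input noise. By (2) and (8), $\|\Delta^\top u_j\|^2\le\frac{2d}n\sum_i(u_j^\top\Delta u_i)^2=\tilde O(d^{1-2\rho})$. With Lemma A.1 this gives $\|A^\top u_j\|^2=O(d/\log d)$. The noise therefore changes each score by a Gaussian of variance $O(\sigma^2/\log d)$. For a small constant $\sigma$, all $n^2$ changes are below $\delta/6$ in absolute value w.h.p. ∎

### A.3 Proof of Thms. 4.1 and 4.2 (lower bound)

The argument has three steps:

1. Show that the trace of a successful edit controls its norm.
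2. Derive linear inequalities by averaging its constraints with suitable weights.
3. Combine these inequalities into a contradiction.

We work with the standard Gaussian vectors $x_i$, which only rescales $b$. Identify $f$ with the matrix $(A,b)$, so that $y^\top f(x)=\langle f,y\tilde x^\top\rangle$.

**Lemma A.2.** W.h.p. every edit realizing $\pi$ satisfies $0<\|f\|\le36\operatorname{tr}A$.

*Proof.* Clearly $f\neq0$. For independent standard Gaussians $x,y$, the polynomial $q=(y-x)^\top f(x)$ has mean $-\operatorname{tr}A$ and variance at least $\mathbb E\|f(x)\|^2=\|f\|^2$. Let $Y$ be $q$ standardized. It has degree at most two, so hypercontractivity gives $\mathbb EY^4\le81$ (Janson, 1997). By Hölder's inequality $\mathbb E|Y|\ge1/9$, and therefore
$$\tfrac1{18}\le\mathbb EY_+\le\tfrac1{36}+\Pr(Y>\tfrac1{36})^{1/2}.$$
If $\operatorname{tr}A\le\|f\|/36$, it follows that $\Pr(q\ge0)\ge36^{-2}$.

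Since $q$ is linear in $f$, the sets $\{q\ge0\}$ have VC dimension $V\le d^2+d$. Frequencies in $N$ independent samples converge to probabilities uniformly over such a class when $V\log N/N\to0$ (Vapnik and Chervonenkis, 1971). Apply this to $\lfloor n/4\rfloor$ disjoint pairs of unrelated concepts. A realizing edit has $q<0$ on all of them, so $\operatorname{tr}A>\|f\|/36$. ∎

The next lemma is a two-sample form of the truncation argument for importance sampling (Chatterjee and Diaconis, 2018).

**Lemma A.3.** Let $Q$ be a law of $(\xi,y)$ with density $L$ with respect to a product probability measure $P_1\otimes P_2$, and with marginal densities $L_1,L_2$. Let $G(\xi,y)\in\mathbb R^{d\times(d+1)}$ satisfy $\mathrm{Var}_Q\langle f,G\rangle\le\tilde O(1)\|f\|^2$ for all $f$. Let $y_1,\dots,y_{n_2}$ be i.i.d. from $P_2$. Suppose that, for a constant $\rho>0$, one of the following holds.

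- **(A)** The points $\xi_1,\dots,\xi_{n_1}$ are i.i.d. from $P_1$, independent of the $y_j$, and $\max\big(\frac{L_1}{n_1},\frac{L_2}{n_2},\frac L{n_1n_2}\big)\le d^{-2-\rho}$ with $Q$-probability at least $1-d^{-\rho}$.
- **(B)** The law $P_1$ is uniform on $\xi_1,\dots,\xi_{n_1}$, and $L_2/n_2\le d^{-2-\rho}$ with $Q$-probability at least $1-d^{-\rho}$.

Then w.h.p. some convex combination of the $G(\xi_i,y_j)$ is within $o(1)$ of $\mathbb E_QG$.

*Proof.* Let $\Omega$ be the event in the hypothesis. Put $\bar G=(G-\mathbb E_QG,\,1)$ and $J=L\mathbf 1_\Omega\bar G$. Let $\bar J$ be the average of $J(\xi_i,y_j)$ over all $i,j$. By Cauchy–Schwarz in each direction, $\mathbb E\bar J=\mathbb E_Q[\mathbf 1_\Omega\bar G]=(0,1)+\tilde O(d^{-\rho/2})$.

In case (A), terms with no common index are independent, so
$$\mathbb E\|\bar J-\mathbb E\bar J\|^2\le\frac{\mathbb E\|\mathbb E[J\mid\xi]\|^2}{n_1}+\frac{\mathbb E\|\mathbb E[J\mid y]\|^2}{n_2}+\frac{\mathbb E\|J\|^2}{n_1n_2},$$
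with expectations under $P_1\otimes P_2$. In case (B) only the middle term occurs.

We have $\mathbb E[J\mid y]=L_2(y)\,\mathbb E_Q[\mathbf 1_\Omega\bar G\mid y]$, which vanishes unless $L_2/n_2\le d^{-2-\rho}$. By Jensen's inequality, the middle term is at most $d^{-2-\rho}\,\mathbb E_Q\|\bar G\|^2=\tilde O(d^{-\rho})$. The other two terms are bounded in the same way. So $\bar J=(0,1)+o(1)$ w.h.p. Dividing by its last coordinate gives the convex combination. ∎

Assume now that $d^2/m=(2\kappa+o(1))\log d$ with $\kappa\in(0,\infty)$. Summing over the moved concepts, define
$$C=\frac1m\sum_sx_{\pi(s)}x_s^\top,\qquad D=\frac1m\sum_sx_sx_s^\top-I.$$
Call $F=pC+p'C^\top+qD$ *admissible* if $p,p',q$ are constants. In the bidirectional case $C=C^\top$, and we take $p'=0$.

The traceless part of $F$ has the form $(d/m)B(H)$, and its trace is centered with variance $O(d/m)$. Lemma A.1 gives, w.h.p.,
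$$\|F\|_{\rm op}=\tilde O(d^{-1/2}),\qquad\|F\|^2=(2\varphi(F)+o(1))\log d,\qquad\varphi(F):=\kappa\,(p^2+p'^2+q^2).\tag{9}$$
Also, w.h.p. the averages of $x_s$ and of $x_{\pi(s)}$ have norm $\tilde O(d^{-1/2})$.

**Lemma A.4.** Fix admissible $F$ and $E$, with $E$ symmetric. W.h.p. every realizing edit, scaled so that $\operatorname{tr}A=1$, satisfies:

1. $\langle A,C-D\rangle\ge1-o(1)$.
2. $\langle A,C-F\rangle\ge-o(1)$, provided $\varphi(F)<\gamma$.
3. $\langle A,F+E\rangle\le1+o(1)$, provided $\frac12\varphi(E)<\gamma-2$ and $\varphi(F)+\frac12\varphi(E)<2\gamma-2$.

*Proof.* By Lemma A.2 the scaling is possible and $\|f\|\le36$. Errors of norm $o(1)$ are therefore negligible uniformly in $f$.

*Part 1.* Average the inequalities $(x_{\pi(s)}-x_s)^\top f(x_s)>0$ over $s$.

For the other parts, condition on the paired vectors. Split the unrelated vectors into two samples of size $\lfloor n/4\rfloor$. Below, $g$ and $z$ are independent standard Gaussians and $\delta>0$ is a small constant.

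*Part 2.* Let $P_1$ be uniform on the moved concepts and let $P_2=\mathcal N(0,I)$. Under $Q$, draw $s\sim P_1$ and put $y=\mu_s+g$, where $\mu_s=Fx_s$. Take $G=(y-x_{\pi(s)})\tilde x_s^\top$. Then $\langle f,G(s,x_j)\rangle<0$ for every unrelated $j$. Since $\|FD\|=o(1)$, we have $\mathbb E_QG=(F-C,0)+o(1)$. It suffices to verify the hypotheses of Lemma A.3(B).

First, w.h.p. for all $s\ne s'$,
$$\|\mu_s\|^2\le(2\varphi(F)+o(1))\log d,\qquad\mu_s^\top\mu_{s'}=o(1).\tag{10}$$
To see this, delete the terms from $[s]\cup[s']$ in the sums defining $F$. The resulting $F'$ is independent of $x_s,x_{s'}$, and $\|F-F'\|=\tilde O(1/d)$. So $\mu_s=F'x_s+\tilde O(d^{-1/2})$, and likewise for $s'$. Now apply (G1), using $\|F'^\top F'\|=\tilde O(d^{-1/2})$ from (9).

The densities are $L(s,y)=\exp(y^\top\mu_s-\|\mu_s\|^2/2)$ and $L_2(y)=\frac1m\sum_{s'}L(s',y)$. At $y=\mu_s+g$, the term $s'=s$ equals $\exp(\|\mu_s\|^2/2+g^\top\mu_s)$. Every other term has mean $\exp(\mu_s^\top\mu_{s'})\le2$. A Gaussian tail bound and Markov's inequality show that, outside polynomially small $Q$-probability,
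$$L_2\le d^{\varphi(F)+\delta}/m+d^\delta.$$
Since $\varphi(F)<\gamma$, $\gamma>2$ and $m=d^{2-o(1)}$, this gives (B).

For the variance,
$$\mathbb E_Q\langle f,G\rangle^2\le\frac1m\sum_s\Big[(1+2\|\mu_s\|^2)\|f(x_s)\|^2+2\langle f,x_{\pi(s)}\tilde x_s^\top\rangle^2\Big].$$
The first part is $\tilde O(1)\|f\|^2$ by (9) and (10). For the second part we use the matrix Chernoff bound (Tropp, 2012). It states that if independent positive semidefinite $p\times p$ matrices, and also the sum of their means, have operator norm at most $K$, then their sum has operator norm above $tK$ with probability at most $p(e/t)^t$, for $t\ge e$.

The vectors $x_{t_r}\tilde x_{s_r}^\top\in\mathbb R^{d^2+d}$ are independent and isotropic, and w.h.p. all have squared norm at most $2d^2$. Truncate them at that level, and apply the bound to their outer products with $K=2d^2$ and $t=\log d$. In the bidirectional case, repeat with $s_r$ and $t_r$ exchanged. The second part is then $O(d^2\log d/m)\|f\|^2=\tilde O(1)\|f\|^2$.

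*Part 3.* Let $P_1=P_2=\mathcal N(0,I)$. Under $Q$, put $\xi=(I-E)^{1/2}z$ and $y=F\xi+g$. Take $G=(y-\xi)\tilde\xi^\top$. Then $\langle f,G(x_i,x_j)\rangle<0$ for distinct unrelated $i,j$. Since $\|FE\|=o(1)$, we have $\mathbb E_QG=(F+E-I,0)+o(1)$. The variance of $\langle f,G\rangle$ is $O(\|f\|^2)$, because $(\xi,y)$ is a centered Gaussian with bounded covariance. It remains to check (A).

By (9),
$$\log L_1=-\tfrac12\log\det(I-E)-\tfrac12z^\top Ez=\left(\tfrac12\varphi(E)+o(1)\right)\log d-\tfrac12\left(z^\top Ez-\operatorname{tr}E\right).$$
The same calculation applies to $L_2$, with $-E$ replaced by $F(I-E)F^\top$, whose norm is $\tilde O(d^{-1/2})$. Finally,
$$\log(L/L_1)=\tfrac12\|F\xi\|^2+g^\top F\xi,$$
and it is overwhelmingly likely that $\|F\xi\|^2\le(2\varphi(F)+o(1))\log d$. By (G1) and a Gaussian tail bound, outside polynomially small $Q$-probability,
$$L_1\le d^{\varphi(E)/2+\delta},\qquad L_2\le d^\delta,\qquad L\le d^{\varphi(F)+\varphi(E)/2+2\delta}.$$
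For small $\delta$, the hypotheses give (A). ∎

**Completing the proof.** Keep $\lceil(1+\varepsilon)l_*\rceil$ pairs and discard all constraints involving the other pairs. At least $n/2$ unrelated concepts remain, which is all that Lemmas A.2 and A.4 use. We exhibit $F$, $E$ and $w\ge1$ with
$$F+E=(C-D)+(w-1)(C-F).\tag{11}$$
They will satisfy the hypotheses of part 3, and that of part 2 whenever $w>1$. Parts 1 and 2 then give $\langle A,F+E\rangle\ge1-o(1)$. The hypotheses of part 3 are strict inequalities, so they also hold for $(1+\delta)F$ and $(1+\delta)E$ with some $\delta>0$. This gives $(1+\delta)\langle A,F+E\rangle\le1+o(1)$, a contradiction.

*Directed case.* Here $\kappa=(2\gamma-2)/(1+\varepsilon)$. With $h=\min(\gamma,4)$, put $\eta=\sqrt{2h-4}$, $w=2/\eta$ and
$$F=\frac{hC-(h-2)C^\top-\eta D}{2h-2},\qquad E=\eta\operatorname{sym}F=\frac{\eta\,(C+C^\top-\eta D)}{2h-2}.$$
Since $w(h-2)=\eta$ and $w\eta=2$, we get $wF+E=wC-D$, which is (11). By (9),
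$$\varphi(F)=\frac{\kappa h}{2h-2},\qquad\tfrac12\varphi(E)=\frac{\kappa(h-2)}{2h-2},$$
and their sum is $\kappa<2\gamma-2$. If $\gamma\le4$, the two numbers are $\gamma/(1+\varepsilon)$ and $(\gamma-2)/(1+\varepsilon)$. If $\gamma\ge4$, then $w=1$ and $\frac12\varphi(E)=\kappa/3<\gamma-2$.

*Bidirectional case.* Here $\kappa=\Psi/(2+2\varepsilon)$. Put $\eta=\sqrt{2(\gamma-2)/\gamma}$, $w=\max(1,1/\eta)$ and
$$F=\frac{wC-D}{w+\eta},\qquad E=\eta F.$$
Again $wF+E=wC-D$. Note that $\eta\le1$ exactly when $\gamma\le4$. In both ranges $(w^2+1)/(w+\eta)^2=2\gamma/\Psi$. Hence $\varphi(F)=\gamma/(1+\varepsilon)$ and $\frac12\varphi(E)=(\gamma-2)/(1+\varepsilon)$, as required. ∎

### A.4 Proof of Thm. 4.3 (least disturbance)

We return to the vectors $u_i$ and write $A=I+\Gamma$. By (2), uniformly in $f$,
$$\mathcal D(f)=(1+o(1))\left(\|\Gamma\|^2/d+\|b\|^2\right).$$

**Lower bound.** Summing over the moved concepts, put $G=\frac1m\sum_s(u_{\pi(s)}-u_s)u_s^\top$ and $g=\frac1m\sum_s(u_{\pi(s)}-u_s)$. Then $\mathsf T(G)=B(H_0)/m$ for a fixed $H_0$ with $l\|H_0\|^2=2m$. By (2) and Lemma A.1, w.h.p.
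$$\operatorname{tr}G=-1+o(1),\qquad\|G\|^2=(1+o(1))\left(\frac2m+\frac1d\right).$$
Also $\|g\|^2=O(1/m)$ w.h.p. Average the inequalities $(u_{\pi(s)}-u_s)^\top f(u_s)>0$ and apply Cauchy–Schwarz:
$$1-o(1)\le\langle\Gamma,G\rangle+b^\top g\le\left(\|\Gamma\|^2/d+\|b\|^2\right)^{1/2}\left(d\|G\|^2+\|g\|^2\right)^{1/2}.$$
Hence $\mathcal D(f)\ge(1-o(1))\,m/(m+2d)$.

**Upper bound.** Suppose $m>d^{3/2}$. Multiply the edit of Appendix A.2 by a positive number tending to zero. It still realizes $\pi$, and its disturbance tends to $\frac1n\sum_i\|u_i\|^2=1+o(1)$, which matches the lower bound.

Suppose $m\le d^{3/2}$. Fix $\delta>0$ and take $b=0$ and
$$A=p\left(I+\tfrac{1+\delta}2B(H_0)\right),\qquad p=\frac{2d}{m+2d}.$$
By (3), (G1) and Lemma A.1, every interference is $\tilde O(\sqrt l/d+d^{-1/2})=o(1)$. Up to the factor $p$ and errors $o(1)$, a moved concept $s$ gives score $(1+\delta)/2$ to $\pi(s)$, score $(1-\delta)/2$ to itself and $0$ to the rest. A fixed concept gives score $1$ to itself and $0$ to the rest. So $A$ realizes $\pi$, and
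$$\mathcal D=(1+o(1))\left[(1-p)^2+p^2(1+\delta)^2\frac m{2d}\right]\le(1+o(1))(1+\delta)^2\frac m{m+2d}.$$
Since $\delta$ is arbitrary, the formula follows.

**MidSteer.** Let $S,T\in\mathbb R^{d\times l}$ hold the source and target vectors. Obtain $\bar S,\bar T$ by subtracting $\mathbb EX$ from each column. Then $\Sigma_1=\bar S/n$ and $\Sigma_2=\bar T/n$, so the constraint is $A\bar S=\bar T$.

If $l>d$, then $\bar S$ has a nonzero kernel vector. The pair $(\bar S,\bar T)$ has a joint density, so almost surely $\bar T$ does not annihilate that vector. The constraint is then infeasible.

Now let $l/d\to\lambda<1$. The constraint reads $\Gamma\bar S=T-S$, and under it
$$\min\|\Gamma\|^2=\operatorname{tr}\left[(T-S)(\bar S^\top\bar S)^{-1}(T-S)^\top\right].$$
By (G2), the singular values of $S$ are bounded away from zero, while $\|S-\bar S\|_{\rm op}=O(\sqrt{l/n})=o(1)$. So the minimum is $(1+o(1))\|TS^+-SS^+\|^2$.

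Given $S$, this squared norm has mean $l+\operatorname{tr}(S^\top S)^{-1}$. It concentrates because the norm is $O(d^{-1/2})$-Lipschitz in the standard Gaussian matrix $\sqrt d\,T$. Each diagonal entry of $(S^\top S)^{-1}$ has the law of $d/\chi^2_{d-l+1}$, so w.h.p. all of them equal $(1+o(1))/(1-\lambda)$. MidSteer's disturbance is therefore
$$(1+o(1))\,\frac ld\cdot\frac{2-\lambda}{1-\lambda}.$$
Dividing by $l/(l+2d)$ gives the stated ratio. ∎

### A.5 Proof of Thm. 4.4 (steering strength)

By Theorem 4.1 we may assume $l\le2l_*$. Passing to a subsequence, we have $d^2/l=(2\kappa+o(1))\log d$ with $0<\kappa<(\sqrt\gamma+\sqrt{\gamma-2})^2$.

The matrix $\bar S$ has rank $d$, so the whitening in (1) cancels:
$$A_\beta=(1-\beta)I+\beta K,\qquad K=\bar T\bar S^\top(\bar S\bar S^\top)^{-1}.$$
The averages of the $x_i$ over the sources, the targets and all concepts have norm $\tilde O(d^{-1/2})$. Hence $\frac dl\bar T\bar S^\top=C+\tilde O(1/d)$ and $\frac dl\bar S\bar S^\top=I+D+\tilde O(1/d)$. By (9), $\|\mathsf T(K)-C\|=\tilde O(d^{-1/2})$.

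Suppose $A_\beta x+b$ realizes $\pi$, and scale it to trace one. Its matrix is $A=I/d+q\,\mathsf T(K)$ for some real $q$. Lemma A.2 gives $\|A\|\le36$, so $q=O(1)$ and $\|A-qC\|=\tilde O(d^{-1/2})$. By (9), $\langle C,D\rangle=o(\|C\|^2)$. Part 1 of Lemma A.4 then yields $q\|C\|^2\ge1-o(1)$.

Choose $\tau>0$ with $\tau^2\kappa<1<\tau(\sqrt\gamma+\sqrt{\gamma-2})$, and put
$$F=\tau\sqrt\gamma\,C,\qquad E=2\tau\sqrt{\gamma-2}\,\operatorname{sym}C.$$
Then $\varphi(F)=\tau^2\kappa\gamma<\gamma$ and $\frac12\varphi(E)=\tau^2\kappa(\gamma-2)<\gamma-2$. Since $\|\operatorname{sym}C\|^2=(\frac12+o(1))\|C\|^2$, part 3 gives
$$1+o(1)\ge\langle A,F+E\rangle\ge\tau\left(\sqrt\gamma+\sqrt{\gamma-2}\right)-o(1),$$
a contradiction. None of the events used depends on $\beta$ or $b$. ∎
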